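# How Many Knowledge Atoms Does the Completion Task Require?

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Cost of Competence

A theory of how knowledge is used should also say how much knowledge is needed. In harmony theory (Smolensky, 1986), a system represents its environment by $n$ binary features. Its task is *completion*: given the values of some features, it must supply the most probable values of the rest. Smolensky's competence theorem does this by estimating the environment's distribution and storing the estimate in knowledge atoms, one for each observed pattern. Reproducing a generic distribution in this way takes $2^n-1$ patterns.

The task, however, never asks for a probability. It asks only for the *completion function*, the table of best answers to the $3^n$ possible inputs. There are finitely many such tables, so dimension arguments do not apply to them. Could a system whose atoms were chosen to suit its environment get every answer right with far fewer atoms?

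I will show that for the hardest environments it can save at most a constant factor, while for a random environment the saving grows with $n$. The first result rests on a count. The $(2^n)!$ rankings of the states produce

$$(2^n!)^{1/2+o(1)}$$

different completion functions.

The table gives the number of atoms required for large $n$. Here $h$ is the number of endogenous (internal) features, $C$ is any constant, and $L=\log n\,\log\log n$.

| | Hardest environment | Uniformly random environment, with probability tending to 1 |
|---|---|---|
| $h=0$ | between $0.46\cdot2^n$ and $2^n$ | between $\Omega(2^nL/n)$ and $O(2^n\log^{5/2}n/\sqrt n)$ |
| $n\le h\le n^C$ | $\Theta(2^n n/h)$ | $\Theta(2^nL/h)$ |

Throughout, no two states are equally probable, and completions must be exactly right. The atoms, their real strengths, and the matching parameter $\kappa$ may be chosen freely. The lower bounds are counting arguments and do not name a particular environment.

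### Structure of the Paper

Section 1 develops the ideas informally. Section 2 describes the theorems and compares them with earlier bounds. The Appendix contains the definitions, exact statements, and proofs, and can be read by itself.

## SECTION 1: THE INFORMATION IN A COMPLETION FUNCTION

### Scores

Call the number of inputs for which a state is the best completion its *score*. The scores turn out to determine the whole completion function.

A state can be the best completion of an input only if flipping any one unknown feature makes it less probable. So a state with $d$ less probable neighbors has score at most $2^d$. Each pair of neighbors has one winner, so the average of $d$ is $n/2$.

*Point 1. A completion function can be recorded in about $n/2$ bits per state, half of what a ranking takes.*

### A Biased Two-Choice Decision

To see that all these bits can be needed, consider a variant of Smolensky's idealized two-choice environment. Let the least probable states be those with $3n/8$ features on, and let probability rise symmetrically on both sides of that number. Every input is then completed by turning all its unknowns on or all of them off.

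Now take a typical state $u$, with about $n/2$ features on, and erase about half of those features. When just the right number is erased, the two candidate completions tie. One candidate is $u$. The other is an atypical state, with about $n/4$ features on. There are about $2^{n/2}$ ways to do the erasing. If the ties are broken by small perturbations, these atypical states act as the marks on a ruler, and the completion function reports where $u$ falls among them.

*Point 2. The completion task can measure almost every state, independently, to a precision of about $n/2$ bits.*

### The Capacity of an Atom

A strength is a real number, but it affects completions only through finitely many comparisons. The possible outcomes of those comparisons can be counted.

*Point 3. With $h$ endogenous features, each atom accounts for $O(n+h)$ bits of the completion function.*

### Random Environments

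Suppose instead that the states are ranked at random. A state of middling rank is a candidate for roughly $n^j$ inputs with $j$ unknowns, and it wins each with probability roughly $2^{-2^j}$. The product peaks near $j=\log\log n$, so the score is about $n^{\log\log n}$.

*Point 4. A random environment puts only about $\log n\,\log\log n$ bits per state into its completion function.*

## SECTION 2: THE COUNTING, SIZE, AND TYPICALITY THEOREMS

### The Counting Theorem

> **Theorem 1: Counting.** Environments without ties have $2^{\,n2^{n-1}+O(2^n\log n)}$ completion functions. The leading term is already reached by inputs in which at most a quarter of the features are unknown.

The case of a single unknown feature is classical. The completion function is then an acyclic orientation of the hypercube, and there are $2^{\Theta(2^n\log n)}$ of those (Kahale & Schulman, 1996; see also Matoušek, 2006). I know of no earlier count for general inputs.

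### The Size Theorem

> **Theorem 2: Size.** For large $n$, some environments cannot be completed exactly with fewer than $0.46\cdot2^n$ atoms when there are no endogenous features. They also require $(\frac13-o(1))2^n/n$ hidden units in a restricted Boltzmann machine with arbitrary real weights. With $h\le2^{n/2}$ endogenous features, the worst-case number of atoms is $\Theta(n2^n/(n+h))$.

The single-unknown count, used in the same way, gives only $\Omega(2^n\log n/n)$ atoms and $\Omega(2^n\log n/n^2)$ hidden units. Theorem 2 gains a factor of $n/\log n$ in both, and for atoms its order is optimal.

Lower bounds of order $2^n/n$ hidden units are known when the machine must reproduce all probabilities or all energies (Montúfar, 2018; Anthony, Boros, Crama, & Gruber, 2017), and $O(2^n\log n/n)$ units suffice (Montúfar & Rauh, 2017). Those lower bounds compare dimensions. Theorem 2 shows that a third of the $2^n$ parameters are still needed when only the best completions matter.

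The hard environments need not involve close decisions. Completions depend only on the ranking, so each state can be made 100 times as probable as the next. Every best completion then has conditional probability at least 0.99.

### The Typicality Theorem

> **Theorem 3: Typicality.** With probability tending to 1, the completion function of a uniformly random environment takes $(1+o(1))2^nL$ bits to specify. With $n\le h\le n^C$ endogenous features it takes $\Theta(2^nL/h)$ atoms. With none, $O(2^n\log^{5/2}n/\sqrt n)$ atoms suffice.

Almost all completion functions are as costly as the worst, up to a constant factor. Theorem 3 says that a random environment almost never has one of them. This is why the worst-case bound needs the construction of Point 2.

## CONCLUSIONS

Without endogenous features, the $2^n-1$ atoms of the competence theorem are optimal in the worst case to within a factor of about 2.17, even if probabilities are abandoned and only completions are kept. For almost every environment, completion is asymptotically cheaper than estimation.

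I have not determined the worst-case constant, or the typical order when $h=0$. The strengths in my constructions are set by hand. I make no claim that trace learning finds them, or that the resulting networks cool quickly.

## APPENDIX: FORMAL PRESENTATION OF THE THEOREMS

Several tools below are borrowed. Lemma 1 uses the standard fact that a vertex of a hypergraphic polytope determines its acyclic orientation (Benedetti, Bergeron, & Machacek, 2019). Counting sign patterns goes back to Warren (1968), and Elizalde and Woods (2007) gave a related upper bound on the number of inference functions of a graphical model. The block lookup adapts Lupanov (1958). The last construction adapts the layer-by-layer method of Kirichenko (1 bit per coefficient, modulo 2; 2005), together with interpolation on the middle layers as used by Alman and Williams (2017).

### Preliminary Definitions

**Notation.** The symbol $\log$ denotes the base 2 logarithm. Put

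$$N=2^n,\qquad L=\log n\,\log\log n,\qquad W=\sqrt{2n\ln n}.$$

The number $n$ is always sufficiently large. "With high probability" means with probability tending to 1. With $S$ the binary entropy function, put

$$\gamma=\gamma(\delta)=\tfrac12\,S(\min\{2\delta,\tfrac12\}).$$

Thus $\gamma=1/2$ for $\delta\ge1/4$.

**Def.** A *state* is a point of $R=\{-1,+1\}^n$, also regarded as the set of its $+$ features. An *input* is a point $\iota\in\{-1,0,+1\}^n$, whose zeros are its *unknowns*. Its *face* is the set of states that agree with its nonzero entries. The smallest face containing $u$ and $v$ is written $[u,v]$.

**Def.** For an injective $f:R\to\mathbb R$, the *completion function* $c_f$ sends each input to the maximizer of $f$ on its face. The set of these functions is $\mathcal C_n$. The set of their restrictions to inputs with at most $\delta n$ unknowns is $\mathcal C_n(\delta)$. A function $V:R\to\mathbb R$ *realizes* $c$ on a set of inputs if, for each of them, $c(\iota)$ is the unique maximizer of $V$ on the face.

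**Def.** A *harmony network* with $h$ endogenous features has nonzero knowledge vectors $k_\alpha\in\{-1,0,+1\}^{n+h}$, real strengths $\sigma_\alpha$, and a parameter $\kappa\in(-1,1)$. Its harmony is

$$H(r,e,a)=\sum_\alpha\sigma_\alpha a_\alpha\left(\frac{k_\alpha\cdot(r,e)}{|k_\alpha|}-\kappa\right),$$

where $e\in\{-1,+1\}^h$, $a_\alpha\in\{0,1\}$, and $|k_\alpha|$ counts nonzero entries. The network realizes $c$ if $V(r)=\max_{e,a}H$ does. The least number of atoms realizing $c$ on all inputs is $A_h(c)$.

**Def.** A *pattern* specifies the values of some features, and its indicator is written $\chi$. A *pattern sum* is a function $U=\sum_\alpha\lambda_\alpha\chi_\alpha$ with real coefficients.

If all $\lambda_\alpha\ge0$, take $1-2/(n+h)<\kappa<1$ and $\sigma_\alpha=\lambda_\alpha/(1-\kappa)$. Then $\max_aH=U$. This is Smolensky's perfect matching limit. All my constructions use nonnegative pattern sums, while the lower bounds allow either sign.

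**Def.** A *restricted Boltzmann machine* with $m$ hidden units is given by

$$E(x,a)=b\cdot x+\sum_{j=1}^m a_j(w_j\cdot x+b'_j),$$

with arbitrary real parameters, states coded as $x\in\{0,1\}^n$, and $a\in\{0,1\}^m$. It realizes $c$ if either $\max_aE$ or $\sum_ae^{E}$ does.

Two standard facts will be used repeatedly.

*Concentration (Hoeffding's inequality).* For a fixed set $A$ of features, all but a fraction $2n^{-4}$ of the states $x$ satisfy $\big||x\cap A|-|A|/2\big|\le W$.

*Sign patterns (Warren, 1968; in this form, Goldberg & Jerrum, 1995).* If $T\ge P$, then $T$ polynomials of degree at most $D$ in $P$ real variables take at most

$$(8eDT/P)^P\tag{1}$$

sign patterns in $\{-1,0,+1\}^T$.

### The Theorems

**Theorem 1: Counting.**

*A:* $\log|\mathcal C_n|=nN/2+O(N\log n)$.

*B:* For fixed $\delta\in(0,1]$, $\log|\mathcal C_n(\delta)|=(\gamma+o(1))nN$.

**Theorem 2: Size.**

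*A:* Fix $\delta\in(0,1]$ and $\varepsilon>0$. For large $n$ there is a $c\in\mathcal C_n$ whose realization on the inputs with at most $\delta n$ unknowns requires both of the following:

- at least $\left(\frac{\gamma}{\gamma+\log(3/2)}-\varepsilon\right)N$ terms in any harmony network or pattern sum without endogenous features;
- at least $\left(\frac{\gamma}{1+\gamma}-\varepsilon\right)N/n$ hidden units in any restricted Boltzmann machine.

For $\delta\ge1/4$ the two constants are $1/\log(9/2)=0.4608\ldots$ and $1/3$.

*B:* Uniformly for $0\le h\le2^{n/2}$, every $c\in\mathcal C_n$ has $A_h(c)=O(nN/(n+h))$. All but a fraction $o(1)$ have $A_h(c)=\Omega(nN/(n+h))$.

**Theorem 3: Typicality.** Let $c$ be the completion function of a distribution drawn uniformly from the probability simplex on $R$.

*A:* Fix $\varepsilon>0$. Some set of at most $2^{(1+\varepsilon)NL}$ functions contains $c$ with high probability. Every set of at most $2^{(1-\varepsilon)NL}$ functions contains $c$ with probability $o(1)$.

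*B:* Fix $C\ge1$ and let $n\le h\le n^C$. With high probability, $A_h(c)=\Theta(NL/h)$.

*C:* With high probability, $A_0(c)=\Omega(NL/n)$ and $A_0(c)=O(N\log^{5/2}n/\sqrt n)$.

### Proofs of the Theorems

#### Theorem 1

Let $\mathcal I$ be the set of inputs with at most $\delta n$ unknowns. Part A concerns $\delta=1$. Let $s(r)$ be the number of $\iota\in\mathcal I$ with $c_f(\iota)=r$. Then $1\le s(r)\le2^n$.

**Lemma 1.** *At most $(n+1)^N2^Y$ members of $\mathcal C_n(\delta)$ have $\sum_r\log s(r)\le Y$.*

*Proof.* Suppose $c_f$ and $c_g$ have the same scores. Then

$$\sum_{\iota\in\mathcal I}f(c_f(\iota))=\sum_rs(r)f(r)=\sum_{\iota\in\mathcal I}f(c_g(\iota)).$$

Each term on the left is at least the corresponding term on the right, so they are equal. Since $f$ is injective, $c_f=c_g$ on $\mathcal I$.

It remains to count score vectors. There are $(n+1)^N$ choices for the numbers $\lfloor\log s(r)\rfloor$. Each choice leaves at most $\prod_r2^{\lfloor\log s(r)\rfloor}\le2^Y$ vectors. ∎

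*Upper bound.* Let $d(r)$ count the neighbors of $r$ with smaller $f$. Its average is $n/2$. An input completed to $r$ is determined by its set of unknowns, and flipping any one of these must lower $f$. So for $0<z\le1$,

$$s(r)\le\sum_{j\le\delta n}\binom{d(r)}j\le z^{-\delta n}(1+z)^{d(r)}.$$

The average of $\log s(r)$ is therefore at most $\frac n2\log(1+z)-\delta n\log z$. Take $z=2\delta/(1-2\delta)$ if $\delta<1/4$, and $z=1$ otherwise. The bound becomes $\gamma n$, and Lemma 1 gives

$$\log|\mathcal C_n(\delta)|\le\gamma nN+N\log(n+1).$$

*Lower bound.* Put $\delta'=\min\{\delta,1/4\}$ and $K=\lceil(1-\delta')n+2W\rceil$. Consider the injective functions

$$f(x)=\big|\,2|x|-K\,\big|+\tau(x),$$

where the numbers $\tau(x)\in(0,1)$ are distinct.

Call $u$ *central* if $\big||u|-n/2\big|\le W$. A *partner* of a central $u$ is a subset $v\subset u$ of size $K-|u|$. Partners have size $(\frac12-\delta')n+O(W)$, so they are not central. The distance from $u$ to a partner is $2|u|-K$, which lies between $\delta'n-4W-1$ and $\delta'n$. Hence $[u,v]$ is the face of an input in $\mathcal I$.

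The first term of $f$ takes the same value at $u$ and $v$. It is smaller by at least 2 everywhere else on $[u,v]$. The completion is therefore $u$ if $\tau(u)>\tau(v)$, and $v$ otherwise.

Fix $\tau$ on the noncentral states. A central $u$ has

$$D(u)=\binom{|u|}{2|u|-K}$$

partners, whose values cut $(0,1)$ into $D(u)+1$ intervals. We may choose the interval containing $\tau(u)$ independently for each central $u$. Different choices give different completions on $\mathcal I$. Taking one completion function for each choice gives a family $\mathcal F$ of size $\prod_u(D(u)+1)$.

The estimate $\log\binom\ell j=\ell S(j/\ell)+O(\log n)$ gives $\log D(u)=(\gamma+o(1))n$. All but $2N/n^4$ states are central, so Part B follows.

When $\delta'=1/4$, the argument of $S$ is $\frac12+O(W/n)$. Since $S(\frac12+x)=1-O(x^2)$, we get $\log D(u)=|u|-O(\log n)$. The average of $|u|$ over central states is $n/2$, so Part A follows. ∎

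#### Theorem 2

**Part A.** The number of pairs consisting of a central state and one of its partners is $T=2^{(1+\gamma+o(1))n}$. If $V$ realizes a member of $\mathcal F$ on $\mathcal I$, the signs of the $T$ differences $V(u)-V(v)$ identify that member. I will bound the number of sign patterns for each kind of model. Fix $\mu\in(0,1)$.

*Harmony networks.* Let there be at most $M=\lfloor\mu N\rfloor$ atoms. We have

$$V(r)=\sum_\alpha\max\{0,\ \sigma_\alpha(k_\alpha\cdot r/|k_\alpha|-\kappa)\}.$$

Merge atoms that have the same vector and the same sign of strength, and pad with atoms of strength zero. There are then at most $\binom{2\cdot3^n}{M}$ choices of vectors and signs.

The fractions $k\cdot r/|k|$ take at most $(n+1)^2$ values. Fix two consecutive values between which $\kappa$ lies. These choices determine which branch of each maximum applies at each state. Every $V(r)$ is now a polynomial of degree at most 2 in the $M+1$ variables $\sigma_\alpha,\kappa$. By (1), the logarithm of the total number of sign patterns is at most

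$$2\log(n+1)+M\log\frac{2e\,3^n}{M}+(M+1)\log\frac{16eT}{M+1}=\mu\left(\log\tfrac32+\gamma+o(1)\right)nN.$$

Pattern sums are linear in their coefficients and obey the same bound.

*Restricted Boltzmann machines.* Let there be $m=\lfloor\mu N/n\rfloor$ hidden units, padding if necessary. There are $P=n+m(n+1)=(\mu+o(1))N$ parameters.

For $V=\max_aE$, first fix the set of states on which each unit has positive input. By (1) there are at most $2^{(1+o(1))n^2}$ choices per unit. After that $V$ is linear in the parameters. The logarithm of the number of sign patterns is at most

$$(1+o(1))mn^2+P\log(8eT/P)=\mu(1+\gamma+o(1))nN.$$

For $V=\sum_ae^E$, each $V(x)$ is a polynomial of degree at most $P$ in the exponentials of the parameters. Here (1) gives $P\log(8eT)$, which has the same asymptotic value.

Now $\log|\mathcal F|=(\gamma+o(1))nN$. Below the stated sizes, each of the four kinds of model realizes a fraction $o(1)$ of $\mathcal F$. Some member escapes all four.

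**Part B.** The lower bound follows from Theorem 1A and the next lemma.

**Lemma 2.** *Networks with $h$ endogenous features and at most $M$ atoms realize at most $2^{O((M+1)(n+h))}$ members of $\mathcal C_n$.*

*Proof.* Fix the vectors, the signs, and the interval for $\kappa$ as above. This can be done in at most $(2\cdot3^{n+h})^M(n+h+1)^2$ ways. The realized function is determined by the signs of the differences of $\max_aH$ between pairs of points $(r,e)$. These are at most $4^{n+h}$ polynomials of degree at most 2 in $M+1$ variables. They have at most $(16e\,4^{n+h})^{M+1}$ sign patterns, by (1), or trivially if there are fewer polynomials than variables. ∎

For the upper bound, let $g(r)\in\{0,\dots,N-1\}$ be the rank of $r$. If $h<n$, one pattern per state represents $g$ and is within the bound. For $h\ge n$, I use the following construction.

*Block lookup.* Let $w=2^\rho$ with $\rho<n$. A *selector* for the last $\rho$ features consists of $w$ endogenous features, one for each joint value of those $\rho$ features. Its intended setting has $+$ at the actual value and $-$ elsewhere. A *block* is a set of $w$ states that share their first $n-\rho$ features.

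When the selector has its intended setting, one pattern detects any given subset of a block. The pattern specifies the shared features and requires $-$ at the selector features of the excluded states. So any nonnegative function with $b$ binary digits is a nonnegative pattern sum with $bN/w$ terms, one for each digit and block.

*Guards.* A *guard* is a set of patterns no two of which can be matched at once. The selector's guard has $w$ patterns. Each specifies a value of the last $\rho$ features together with the intended setting of the whole selector.

Give all guard patterns a common coefficient larger than the sum of all other coefficients. Suppose that, for each $r$, the intended $e$ is the only one for which every guard has a match. Then this $e$ is the maximizer, and the guards add only a constant to $V$.

Take $w$ to be the largest power of 2 not exceeding $h$. The rank $g$ has $n$ digits, so $w+nN/w=O(nN/h)$ atoms suffice. Unused endogenous features are left unconnected. ∎

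#### Theorem 3

The ranking of the states is uniformly random. We may therefore take $c=c_f$, with the values $f(r)$ independent and uniform on $(0,1)$. Define the increasing function

$$\Lambda(t)=\sum_{j=1}^n\binom nj\,t^{2^j-2}.$$

For $0<\eta<1$, put $j_0=\log\big((\log n)/\eta\big)$. The $j$th term of $\Lambda(1-\eta)$ is at most

$$e^2n^j2^{-\eta2^j}=e^2n^{\,j-2^{j-j_0}}\le e^2n^{j_0}.$$

Summing over $j$ gives

$$\Lambda(1-\eta)\le2^L\,n^{2+\log(1/\eta)}.\tag{2}$$

**Part A, upper bound.** Use scores over all inputs. Given $f(r)=1-\eta$, the expected score of $r$ is at most $1+\Lambda(1-\eta)$. Since $\eta$ is uniform, Jensen's inequality and (2) give

$$\mathbb E\max\{0,\log s(r)-L\}\le\mathbb E\log\big(1+2^{-L}s(r)\big)\le\mathbb E\log\big(3n^{2+\log(1/\eta)}\big)=O(\log n).$$

This is $o(L)$. By Markov's inequality, $\sum_r\log s(r)\le(1+\varepsilon/2)NL$ with high probability. Lemma 1 finishes the argument.

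**Part A, lower bound.** Put

$$B=\lceil\log\log n\rceil,\qquad k=\lfloor\log\log n-2\log\log\log n\rfloor,\qquad\theta=B^{-2^k}=n^{-o(1)}.$$

Divide $(0,1)$ into $B$ equal bins. Independently of $f$, *mark* each state with probability $1/B$.

Let $u$ be unmarked and outside the lowest bin. Call $v$ a *benchmark* for $u$ if:

- $v$ is marked and has distance $k$ from $u$;
- $v$ is in the same bin as $u$;
- all other states of $[u,v]$ are in the lowest bin.

The completion on $[u,v]$ then reveals whether $f(u)>f(v)$.

I claim that, with probability $1-o(1)$, the state $u$ has at least

$$D=(n\theta/4)^k/k!=2^{(1-o(1))L}$$

benchmarks. For a set $J$ of fewer than $k$ features and a feature $i\notin J$, let $Q(J,i)$ consist of the states obtained from $u$ by flipping $i$ and any subset of $J$. If $|J|<k-1$, say that $i$ *extends* $J$ when all of $Q(J,i)$ is in the lowest bin. If $|J|=k-1$, require instead that the member farthest from $u$ be marked and in the bin of $u$, and that the rest be in the lowest bin.

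Each extension has probability at least $\theta$. For fixed $J$, the sets $Q(J,i)$ are disjoint and omit $u$, so these events are independent. By the Chernoff bound, $J$ has at least $n\theta/4$ extensions except with probability $e^{-n\theta/16}$. A union bound covers all of the at most $n^k$ sets $J$. Starting from the empty set, there are then at least $(n\theta/4)^k$ sequences of $k$ successive extensions. Each gives a benchmark, and each benchmark arises at most $k!$ times. This proves the claim.

Given the bins and marks, the values of $f$ are independent and uniform within their bins. The values of $\lceil D\rceil$ benchmarks cut the bin of $u$ into intervals. The probability that some interval has relative length above $n/D$ is at most

$$(D+2)(1-n/D)^D\le(D+2)e^{-n}=o(1).$$

Call $u$ *pinned* if it is unmarked, lies outside the lowest bin, and its benchmarks leave no such long interval. Each state is pinned with probability $1-o(1)$. By Markov's inequality, with high probability all but $o(N)$ states are pinned.

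That event depends only on the bins, the marks, and the values of the marked states. Condition on these. The unmarked values remain independent and uniform in their bins. Any specified completion function confines each pinned value to at most one interval, so its conditional probability is at most

$$(n/D)^{(1-o(1))N}=2^{-(1-o(1))NL}.$$

Summing over a set of $2^{(1-\varepsilon)NL}$ functions proves Part A. Together with Lemma 2, it also proves the lower bounds in Parts B and C.

**Rounding.** Both remaining upper bounds start by rounding $f$. Call $u$ and $v$ *rivals* if they have the two largest values of $f$ on $[u,v]$. Let $\Delta(u)$ be the least value of $|f(u)-f(v)|$ over the rivals $v$ of $u$.

**Lemma 3.** *If $f(u)-\Delta(u)<g(u)\le f(u)$ for every $u$, then $g$ realizes $c_f$.*

*Proof.* It suffices to show that $g(u)>g(v)$ whenever $v\ne u$ and $u$ maximizes $f$ on $[u,v]$. Use induction on the distance from $u$ to $v$. Let $z$ be the second best state of $[u,v]$.

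If $z=v$, the two are rivals, and $g(u)>f(u)-\Delta(u)\ge f(v)\ge g(v)$.

Otherwise $[u,z]$ and $[z,v]$ are smaller faces inside $[u,v]$, and the second omits $u$. Their best states are $u$ and $z$ respectively. By induction, $g(u)>g(z)>g(v)$. ∎

Given $f(u)=t$, a union bound over possible rivals shows that $\Delta(u)\le2^{-b}$ with probability at most $2^{1-b}\Lambda(t)$. Put

$$b(\eta)=\big\lceil L+(2+\log(1/\eta))\log n+\log(1/\eta)+1\big\rceil.$$

Separating the case $t>1-\eta$ and using (2) gives $\Pr[\Delta(u)\le2^{-b(\eta)}]\le2\eta$.

Take $b_1=b(1/\log^2n)=O(L)$ and $b_2=b(n^{-C-1})=O(\log^2n)$. Let $X_i=\{u:\Delta(u)\le2^{-b_i}\}$, so that $X_2\subseteq X_1$. By Markov's inequality, with high probability

$$|X_1|\le N/\log n,\qquad|X_2|\le N/n^C.$$

**Part B, upper bound.** Let $g$ be $f$ truncated to $b_1$ binary digits outside $X_1$, truncated to $b_2$ digits on $X_1\setminus X_2$, and unchanged on $X_2$. By Lemma 3, $g$ realizes $c$.

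Let $w=2^\rho$ be the largest power of 2 not exceeding $h/3$. Block lookup supplies the first $b_1$ digits with $b_1N/w$ patterns.

The later digits are needed only on $X_1$, so I give its members new addresses. A *superblock* is a set of $w^2$ states sharing their first $n-2\rho$ features. Number the members of $X_1$ in each superblock $1,2,\dots$, and give every other state the number 0. Hold this number in $2\rho+1$ endogenous features.

Each of these features gets a guard with $2N/w$ patterns. For each block and each value of the feature, one pattern requires that value and detects the states of the block for which it is correct. These patterns are mutually exclusive.

Add a second selector, with its guard, for the last $\rho$ digits of the number. Checking the guards in the order introduced shows that they all have matches exactly at the intended setting. The construction uses $2w+2\rho+1\le h$ endogenous features.

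Group the members of $X_1$ by superblock and by the first $\rho+1$ digits of their number. There are at most $|X_1|/w+N/w^2$ groups. Using the second selector, one pattern detects any subset of a group. So each further digit of $g$ costs one pattern per group. Finally, each state of $X_2$ receives its nonnegative remainder from a pattern of its own.

Since $\rho=O(\log n)$, the number of atoms is at most

$$2w+(b_1+4\rho+2)\frac Nw+b_2\left(\frac{|X_1|}w+\frac N{w^2}\right)+|X_2|=O(NL/h).$$

**Part C, upper bound.** Take $C=1$. By Lemma 3 it suffices to represent $f$ truncated to $b_2$ digits, and then to add the remainders on $X_2$ with at most $N/n$ further patterns. After rescaling, the following lemma does the first step.

**Lemma 4.** *Let $b\le\sqrt n$. Every $G:R\to\{0,\dots,2^b-1\}$ is, up to an additive constant, a nonnegative pattern sum with $O(N\log^{5/2}n/\sqrt n)$ terms and no endogenous features.*

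*Proof.* Let $q=2^\nu$ be the largest power of 2 not exceeding $n/(4\log n)$. Label the features by vectors in $\mathbb F_2^\nu$, using every label at least $3\log n$ times. A state, regarded as a set, is a *center* if its labels sum to zero. There are $N/q$ centers. For $\xi\in\mathbb F_2^\nu$, let $Z_\xi$ be the set of features whose label has inner product 1 with $\xi$.

Call $y$ *regular* if it contains a feature with every label, and if $\big||y\cap A|-|A|/2\big|\le W$ for $A$ the set of all features and for every $A=Z_\xi$. There are $O(N/n^2)$ irregular states.

For each regular $y$, choose one element whose label equals the sum of the labels in $y$. Removing it leaves a center, the *parent* of $y$.

Let $\ell$ range from $\ell_0=\lceil n/2-W\rceil$ to $\lfloor n/2+W\rfloor$, and put

$$B_\ell=b+1+(\ell-\ell_0)\lceil3\log n\rceil.$$

At stage $\ell$, for each center $z$ of size $\ell-1$ and each $0\le j<B_\ell$, introduce the pattern

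$$\{x:\ z\subseteq x\subseteq z\cup I_{z,j}\}$$

with coefficient $2^j$. The sets $I_{z,j}$ are chosen in order of increasing $\ell$, as follows.

Let $y$ be regular and of size $\ell$. It contains at most $n^t$ centers of size $\ell-t$. So the total $T(y)$ contributed at $y$ by earlier stages satisfies

$$T(y)\le2^{B_\ell}\sum_{t\ge2}n^t\,n^{-3(t-1)}\le2^{B_\ell-1}.$$

The integer $G(y)+2^{B_\ell-1}-T(y)$ therefore lies in $[0,2^{B_\ell})$. If $y=z\cup\{i\}$ has parent $z$, put $i$ in $I_{z,j}$ exactly when digit $j$ of this integer is 1. Put nothing else in the sets $I_{z,j}$.

The stages through $\ell$ now total $G(y)+2^{B_\ell-1}$ at $y$. Later stages contribute at $y$ only if $y$ is itself a center, and then by an amount depending only on $\ell$. Hence, on regular states, the sum constructed is

$$G(y)+\phi(|y|)+\psi(|y|)\cdot\frac1q\sum_\xi(-1)^{|y\cap Z_\xi|}$$

for some functions $\phi$ and $\psi$. The last factor is the indicator of the centers.

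On regular states, each of $|y|$ and $|y\cap Z_\xi|$ takes at most $2W+1$ values. By interpolation, the excess over $G$ agrees there with a polynomial of degree at most $4W$ in the features, coded as 0 or 1. Subtract this polynomial. Its nonconstant monomials are patterns, and there are $2^{o(n)}$ of them. Then correct each irregular state with one pattern.

These last two steps may introduce negative coefficients. But $1-\chi$ is a sum of at most $n$ pattern indicators, classified by the first mismatched feature. So each negative term can be replaced by a constant and at most $n$ positive terms. The total number of terms is

$$O\!\left(\frac Nq\,W\log n\right)+n2^{o(n)}+O(N/n)=O\!\left(N\log^{5/2}n/\sqrt n\right).$$

This proves the lemma and completes the proof of Theorem 3. ∎
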